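\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
{\theorembodyfont{\rmfamily}
\newtheorem{defin}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$}
\newcommand{\G}{\mathcal{G}^{+}}

\begin{document}

\title{Egalitarian values and the stability of a priori unions: a two-thirds threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hart and Kurz showed that, under the Owen value, a game may have no stable partition into unions. We ask which coalitional values avoid this failure on nonnegative superadditive games, among those with the quotient game property and symmetry within unions. Suppose that the value applied among the unions satisfies efficiency, anonymity, individual rationality, order preservation and solidarity, as the equal surplus division value does. We prove that it has an extension with a $\gamma$-stable partition in every such game if and only if, in two-player games, a player whose opponent has zero worth never receives more than the larger of his own worth and two thirds of the total. Exactly one of these stable extensions satisfies equality inside unions, and none satisfies balanced contributions in the unions. For arbitrary efficient and anonymous values, we prove that covariance excludes a guarantee of $\alpha$-stability, and that individual rationality excludes a guarantee of $\delta$-stability.
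\end{abstract}

\section{Introduction}

A coalitional value tells each player what he obtains under every partition of the players into unions. It can therefore be used to decide which unions will form. Hart and Kurz (1983) developed this idea for the Owen value (Owen, 1977). They call a partition stable if no group of players gains by reorganizing itself. In their $\gamma$ model a union that loses a member dissolves, and in their $\delta$ model its remaining members stay together. The difficulty with this theory is that some games have no stable partition (Hart and Kurz, 1984).

Egalitarian alternatives to the Owen value are now available. Alonso-Meijide et al. (2020) extend the equal division value and the equal surplus division value (Driessen and Funaki, 1991) to games with a priori unions. Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) add two more extensions and characterize all six, following V\'azquez-Brage et al. (1997). Five of their characterizations use the quotient game property, which fixes the payoff of each union, together with a second property that fixes the division inside the unions. In all of them the partition is given.

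In this paper we let the players choose the partition, and we ask which values with the quotient game property always leave them a stable one. We work with nonnegative superadditive games, and we require equal payoffs for symmetric members of a union. Equal division passes the test trivially, but it may pay a union less than the union can obtain alone. The equal surplus division value removes this defect. We show that it then fails the test, however the unions divide their payoffs.

Our main result, Theorem \ref{main}, locates the boundary between these two cases. It concerns the values that, like equal surplus division, satisfy efficiency, anonymity, individual rationality, order preservation and solidarity. Such a value has an extension that guarantees $\gamma$-stability if and only if it satisfies one inequality in two-player games:
\[
f_1(\{1,2\},v)\le \max\left\{v(1),\tfrac23\, v(\{1,2\})\right\}\qquad\text{whenever } v(2)=0.
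\]
If the inequality holds, we construct an extension and a stable partition for any number of players. If it fails, one symmetric four-player game defeats all extensions. For the same class of values, Theorems \ref{eiu} and \ref{others} settle which of the four internal properties of Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) are compatible with this guarantee. Only equality inside unions is, and it determines a unique coalitional value.

Two further results hold for all efficient and anonymous values. If the value is covariant, not even $\alpha$-stability, the weakest notion of Hart and Kurz, can be guaranteed. If it is individually rational, $\delta$-stability cannot be guaranteed. An existence theorem for individually rational values must therefore give up both covariance and the $\delta$ model, as ours does.

The closest earlier existence results concern coalitions that divide only their own worth. Farrell and Scotchmer (1988) treat equal sharing, Banerjee et al. (2001) isolate the top-coalition argument behind that result, and Casajus (2009) proves that his $\chi$-value always admits a stable partition. Pycia (2012), Gallo and Inarra (2018) and Alcalde-Unzu et al. (2024) study general sharing rules, and the last paper shows that solidarity is sufficient for stability. In all these models the payoffs inside a coalition do not depend on how the other players are organized. Under the quotient game property they do, because all unions compete for the worth of the grand coalition. Solidarity is then no longer sufficient, and the two-thirds bound is the missing condition.

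Section \ref{prel} contains the definitions and Section \ref{imp} the general impossibility results. The main theorem is in Section \ref{thr}, and the internal properties are studied in Section \ref{ins}. The proofs are in the Appendix.

\section{Preliminaries}
\label{prel}

\subsection{TU-games and values}

A TU-game $(N,v)$ consists of a finite set $N$ of $n\ge1$ players and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We write $v(i)$, $v(ij)$ for $v(\{i\})$, $v(\{i,j\})$, and $x(S)=\sum_{i\in S}x_i$ for $x\in\mathbb{R}^N$. Let $\G$ be the class of games with $v\ge0$ and $v(S\cup T)\ge v(S)+v(T)$ for all disjoint $S,T$. Except in Remark \ref{neg}, all games belong to $\G$. Players $i,j$ are symmetric if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$. Player $i$ is null if $v(S\cup i)=v(S)$ for all $S$.

A value $f$ assigns a vector $f(N,v)\in\mathbb{R}^N$ to each $(N,v)\in\G$. It is \emph{efficient} if the payoffs add up to $v(N)$, and \emph{anonymous} if it commutes with renaming the players. It is \emph{individually rational} (IR) if $f_i(N,v)\ge v(i)$ for all $i$. It is \emph{covariant} (COV) if $f(N,v+b)=f(N,v)+b$ for all $b\in\mathbb{R}^N_+$, where $(v+b)(S)=v(S)+b(S)$.

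The equal division and equal surplus division values are
\[
ED_i(N,v)=\frac{v(N)}{n},\qquad ESD_i(N,v)=v(i)+\frac{v^0(N)}{n},
\]
where $v^0(N)=v(N)-\sum_{j\in N}v(j)$. Both $ESD$ and the Shapley value $Sh$ (Shapley, 1953) have the four properties above.

\subsection{Games with a priori unions}

Let $P=\{P_1,\dots,P_m\}$ be a partition of $N$ into unions, and put $M=\{1,\dots,m\}$ and $p_k=|P_k|$. The partition into singletons is denoted by $P^n$. The quotient game $(M,v/P)$ is given by $(v/P)(R)=v(\cup_{k\in R}P_k)$, and it belongs to $\G$. A coalitional value $g$ assigns a vector $g(N,v,P)\in\mathbb{R}^N$ to each game and partition.

\bigskip\noindent\textbf{Quotient Game Property (QGP).} For all $(N,v,P)$ and all $k\in M$,
\[
\sum_{i\in P_k}g_i(N,v,P)=g_k(M,v/P,P^m).
\]

\noindent\textbf{Symmetry Within Unions (SWU).} If $i,j\in P_k$ are symmetric in $(N,v)$, then $g_i(N,v,P)=g_j(N,v,P)$.

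\begin{defin}
A coalitional value $g$ is an \emph{extension} of a value $f$ if it satisfies QGP and SWU, and $g(N,v,P^n)=f(N,v)$ for every game.
\end{defin}

Thus an extension pays $f_k(M,v/P)$ to the union $P_k$, and only SWU restricts the division of this amount. The Owen value is an extension of $Sh$, and $ED^U_i(N,v,P)=v(N)/(mp_k)$, for $i\in P_k$, is an extension of $ED$. The values $ESD1^U$ and $ESD2^U$ of Alonso-Meijide et al. (2020), and $ESD4^U$ and $ESD5^U$ of Gon\c{c}alves-Dosantos and Alonso-Meijide (2024), are extensions of $ESD$. The value $ESD3^U_i(N,v,P)=v(i)+v^0(N)/(mp_k)$ is not, since it violates QGP.

\subsection{Stable partitions}

Fix $g$ and $(N,v)$. A \emph{deviation} from $P$ is a pair $(T,Q)$, where $\emptyset\ne T\subseteq N$ and $Q$ is a partition of $T$. Its \emph{$\gamma$-outcome} consists of the blocks of $Q$, the unions of $P$ that do not meet $T$, and all other players as singletons. Its \emph{$\delta$-outcome} consists of the blocks of $Q$ and the nonempty sets $P_k\setminus T$. We say that $T$ \emph{gains} at $P'$ if $g_i(N,v,P')>g_i(N,v,P)$ for all $i\in T$.

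\begin{defin} (Hart and Kurz, 1983)
The partition $P$ is \emph{$\gamma$-stable} (\emph{$\delta$-stable}) if there is no deviation $(T,Q)$ such that $T$ gains at its $\gamma$-outcome ($\delta$-outcome). It is \emph{$\alpha$-stable} if there is no deviation $(T,Q)$ such that $T$ gains at $Q\cup R$ for every partition $R$ of $N\setminus T$.
\end{defin}

Both $\gamma$-stability and $\delta$-stability imply $\alpha$-stability. We say that $g$ \emph{guarantees} one of these properties if every game in $\G$ has a partition with that property.

\begin{remark}
Hart and Kurz state these notions for games in which each player announces a coalition; see Abe (2022) for explicit reformulations. Every deviation above is available in their games, so our negative results apply to their definitions. Conversely, take a profitable deviation in their $\gamma$ model and discard the deviators whose original union survives. The others form a deviation in our sense with the same outcome. Hence the two definitions of $\gamma$-stability agree.
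\end{remark}

\section{Two impossibility results}
\label{imp}

The results of this section require neither additivity nor continuity. The first one shows that the lack of stable partitions is not particular to the Owen value.

\begin{theo}
\label{cov}
Let $g$ be an extension of an efficient, anonymous and covariant value. Then the five-player game with $v(S)=|S|-1$ for all $S\neq\emptyset$ has no $\alpha$-stable partition.
\end{theo}

This covers the Owen value, $ESD1^U$, $ESD2^U$, $ESD4^U$, $ESD5^U$ and every extension of the nucleolus.

\begin{remark}
\label{neg}
The same proof explains why we take worths to be nonnegative. The five-player game with $v(S)=-1$ for all $S\ne\emptyset$ is superadditive. In it, every extension of an efficient and anonymous value would pay $-1/(mp_k)$ to each member of $P_k$. The players would then rank partitions as in Theorem \ref{cov}, and no partition would be $\alpha$-stable.
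\end{remark}

\begin{theo}
\label{delta}
Let $g$ be an extension of an efficient, anonymous and individually rational value. Let $v_n$ be the $n$-player game with $v_n(S)=1$ if $|S|\ge n-1$ and $v_n(S)=0$ otherwise. Then at least one of $v_6$ and $v_8$ has no $\delta$-stable partition.
\end{theo}

\begin{remark}
\label{trivial}
Under $ED^U$ and $ESD3^U$, the partition $P^n$ is always $\gamma$-stable and $\delta$-stable. Indeed, after a deviation $(T,Q)$ the share of $T$ in $v(N)$, respectively in $v^0(N)$, is $|Q|/(|Q|+n-|T|)\le |T|/n$. So QGP cannot be dropped from either theorem, nor covariance from the first, nor individual rationality from the second.
\end{remark}

Nor can covariance be replaced by the requirement that null players receive zero.

\begin{prop}
\label{null}
Divide $v(N)$ equally among the unions that are not null in $(M,v/P)$, divide each share equally among the members who are not null in $(N,v)$, and give zero to all other players. This coalitional value satisfies QGP and SWU, and it guarantees $\gamma$-stability.
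\end{prop}

Like $ED^U$, this value may pay a union less than its worth. In the rest of the paper we impose individual rationality.

\section{Surplus sharing values that guarantee stability}
\label{thr}

\subsection{Surplus sharing values}

We retain two further properties of $ESD$.

\bigskip\noindent\textbf{Order Preservation (OP).} If $v(i)\ge v(j)$, then $f_i(N,v)\ge f_j(N,v)$.

\bigskip\noindent\textbf{Solidarity (SOL).} Let $(N,v),(N',v')\in\G$ and $i,j\in N\cap N'$, with $v(i)=v'(i)$ and $v(j)=v'(j)$. If $f_i(N,v)>f_i(N',v')$, then $f_j(N,v)\ge f_j(N',v')$.

\bigskip

Solidarity says that a change which leaves the individual worths of two players intact cannot help one of them and hurt the other. It adapts to TU-games the property used for sharing rules by Chun (1999) and Alcalde-Unzu et al. (2024).

\begin{defin}
A \emph{surplus sharing value} is an efficient, anonymous and individually rational value satisfying OP and SOL.
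\end{defin}

By efficiency and SOL, such a value depends only on the vector $c=(v(i))_{i\in N}$ and on $E=v(N)$. We write $f(N,v)=F(c,E)$, and call $(c,E)$ a \emph{problem}, with claims $c$ and surplus $E-c(N)$. For $n\ge2$, every pair with $c\ge0$ and $E\ge c(N)$ comes from a game in $\G$: take $v(S)=c(S)$ for $S\ne N$. For a single claimant we put $F(c,E)=E$.

The class contains the values given by
\[
f_i(N,v)=h(v(i),t),\qquad\text{where $t\ge0$ solves}\quad \sum_{j\in N}h(v(j),t)=v(N),
\]
whenever $h$ is nondecreasing in both arguments, continuous and unbounded in $t$, and $h(c,0)=c$. These are parametric rules of the kind studied by Young (1987) and Moulin (1987). The choice $h(c,t)=c+t$ gives $ESD$. The choice $h(c,t)=\max\{c,t\}$ gives the uniform gains rule (see Moulin, 2002), which we denote by $UG$.

\begin{defin}
The \emph{two-step extension} of a surplus sharing value $f$ is defined, for $i\in P_k$, by
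\[
f^U_i(N,v,P)=F_i\big((v(j))_{j\in P_k},\,f_k(M,v/P)\big).
\]
\end{defin}

It is well defined because $f_k(M,v/P)\ge v(P_k)\ge\sum_{j\in P_k}v(j)$. It is an extension of $f$, and it pays every player and every union at least its worth. For $f=ESD$ it is $ESD2^U$.

\subsection{The two-thirds bound}

\noindent\textbf{Two-Thirds Bound (TTB).} For every $(\{1,2\},v)\in\G$ with $v(2)=0$,
\[
f_1(\{1,2\},v)\le\max\left\{v(1),\tfrac23\,v(12)\right\}.
\]

\begin{theo}
\label{main}
For a surplus sharing value $f$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f$ satisfies TTB.
\item[(ii)] $f^U$ guarantees $\gamma$-stability.
\item[(iii)] Some extension of $f$ guarantees $\gamma$-stability.
\item[(iv)] Under some extension of $f$, every symmetric four-player game in $\G$ has a $\gamma$-stable partition.
\end{enumerate}
\end{theo}

The constant appears because a union that dissolves becomes at least two claimants. Under TTB, a claimant who receives more than his claim receives at most twice as much as any other. So a union can be advantageous only through its own worth, and not through a stronger position in the division of the surplus.

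The stable partition is built in two stages. We first select coalitions greedily, as in Farrell and Scotchmer (1988) and Banerjee et al. (2001). We then solve one scalar equation for the level at which the surplus is shared, and dissolve the selected coalitions that do not exceed this level. The main step is to show that a profitable deviation would raise the level. No union or player outside the deviating group would then lose, which contradicts efficiency.

\begin{remark}
There are infinitely many values on each side of the threshold. If $w$ is positive and nondecreasing, the value given by $h(c,t)=\max\{c,w(c)t\}$ satisfies TTB exactly when $\sup w\le 2w(0)$. Also, $ESD$ can be repaired by truncation. The value given by
\[
h(c,t)=\max\{c,\min\{c+t,2t\}\}
\]
satisfies TTB, and it agrees with $ESD$ whenever $v^0(N)/n\ge\max_i v(i)$.
\end{remark}

\section{Stability and the division inside the unions}
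\label{ins}

Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) use four properties to determine payoffs inside a union. Each is required for all $(N,v,P)$ and all distinct $i,j$ in the same union $P_k$.

\bigskip\noindent\textbf{Equality Inside Unions (EIU).} $g_i(N,v,P)=g_j(N,v,P)$.

\bigskip\noindent\textbf{Difference Maintenance of Individual Values Inside Unions (DMIVIU).} $g_i(N,v,P)-g_j(N,v,P)=v(i)-v(j)$.

\bigskip\noindent\textbf{Balanced Contributions in the Unions (BCU).} If $P_{-l}$ is obtained from $P$ by splitting $P_k$ into $P_k\setminus l$ and $\{l\}$, then
\[
g_i(N,v,P)-g_j(N,v,P)=g_i(N,v,P_{-j})-g_j(N,v,P_{-i}).
\]

\noindent\textbf{Balanced Contributions due to Players' Abandonment (BCPA).} If $(N,v,P)^l$ is the restriction of the game and the partition to $(N\setminus P_k)\cup l$, then
\[
g_i(N,v,P)-g_j(N,v,P)=g_i\big((N,v,P)^i\big)-g_j\big((N,v,P)^j\big).
\]

The next value is obtained from $UG$ in the way that $ESD1^U$ is obtained from $ESD$.

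\begin{defin}
The value $UG1^U$ is defined, for $i\in P_k$, by
\[
UG1^U_i(N,v,P)=\frac{\max\{v(P_k),t\}}{p_k},
\]
where $t\ge0$ solves $\sum_{l\in M}\max\{v(P_l),t\}=v(N)$.
\end{defin}

\begin{theo}
\label{eiu}
Among all extensions of surplus sharing values, $UG1^U$ is the only one that satisfies EIU and guarantees $\gamma$-stability.
\end{theo}

In this characterization the value used among the unions is not fixed in advance. Stability selects it from the class.

\begin{theo}
\label{others}
An extension of a surplus sharing value that guarantees $\gamma$-stability violates each of DMIVIU, BCPA and BCU.
\end{theo}

Table \ref{tab} collects the conclusions for particular values. Theorem \ref{main} does not classify values that violate SOL or OP. In particular, we do not know whether an efficient, anonymous and individually rational value that gives zero to null players can have an extension that guarantees $\gamma$-stability.

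\begin{table}[h!]
\begin{center}
\begin{tabular}{l|ccc|ccc}
 & QGP & IR & COV & $\alpha$ & $\gamma$ & $\delta$\\ \hline
Owen value & $\checkmark$&$\checkmark$&$\checkmark$&$-$&$-$&$-$\\
$ESD1^U$, $ESD2^U$, $ESD4^U$, $ESD5^U$ & $\checkmark$&$\checkmark$&$\checkmark$&$-$&$-$&$-$\\
$ESD3^U$ & $-$&$\checkmark$&$\checkmark$&$\checkmark$&$\checkmark$&$\checkmark$\\
$ED^U$ & $\checkmark$&$-$&$-$&$\checkmark$&$\checkmark$&$\checkmark$\\
$UG1^U$, and $f^U$ under TTB & $\checkmark$&$\checkmark$&$-$&$\checkmark$&$\checkmark$&$-$
\end{tabular}
\end{center}
\caption{Properties and stability guarantees on $\G$. The columns IR and COV refer to the value $g(N,v,P^n)$.}
\label{tab}
\end{table}

\section*{Appendix}

In symmetric games we describe a partition by the sizes of its unions, writing $1^j$ for $j$ singletons. A player who forms a singleton is called a single.

\bigskip\noindent\textbf{Proof of Theorem \ref{cov}.}

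\medskip
\begin{proof}
For $R\ne\emptyset$ we have $(v/P)(R)=(|R|-1)+\sum_{k\in R}(p_k-1)$. By covariance, anonymity and efficiency, $P_k$ receives $(m-1)/m+p_k-1$. By SWU, each of its members receives $1-1/(mp_k)$. So each player ranks partitions by his score $mp_k$. A coalition $T\ne N$ that forms one union secures a score of at least $2|T|$.

In $(5)$, $(3,2)$, $(2,2,1)$ and $(1^5)$ all scores are at most $6$, while any four players can secure $8$. In $(2,1^3)$ the singles have score $4$ and can secure $6$. In $(3,1^2)$ they have score $3$ and can secure $4$. In $(4,1)$ the scores are $8$ and $2$. Let $T$ consist of three members of the large union, who form a union, and of the single, who stays alone. The only possible outcome is $(3,1^2)$, with scores $9$ and $3$. These are all the partitions, so none is $\alpha$-stable.
\end{proof}

\bigskip\noindent\textbf{Proof of Theorem \ref{delta}.}

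\medskip
\begin{proof}
Let $n\in\{6,8\}$. By SWU every union divides its payoff equally. Call a union large if it has at least two members, and say that a partition has type $(k,j)$ if it has $k$ large unions and $j$ singles. In the quotient game, a coalition has worth $1$ exactly when it contains all large unions and misses at most one single. So the payoff $a_{k,j}$ of a large union and the payoff $b_{k,j}$ of a single depend only on the type, and not on $n$. They are nonnegative, $a_{k,0}=1/k$, and $a_{1,1}=1$ by individual rationality.

Let $P$ be $\delta$-stable, of type $(k,j)$, and write $a=a_{k,j}$ and $b=b_{k,j}$ (with $b=0$ if $j=0$).

\emph{Step 1.} The individual payoffs are not all equal to $1/n$, since $n-1$ players can unite and obtain $1/(n-1)$ each. In particular $k\ge1$ and $P\neq\{N\}$. The largest size $p$ of a union is at least $3$. Otherwise $j$ is even, and either the singles or the members of the pairs get less than $1/n$. The former can reach $1/n$ by pairing up, and the latter by all splitting.

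\emph{Step 2.} Put $r=a/p$, so that all members of large unions get at least $r$. Detaching one player from a union of size $p$ gives a partition of type $(k,j+1)$. It is the $\delta$-outcome of a deviation by that player, and also of a deviation by the other $p-1$. Hence $b_{k,j+1}\le r$ and $a_{k,j+1}\le a-r$. By efficiency,
\[
ka+jb=1\le k(a-r)+(j+1)r .
\]
It follows that $r>0$ and
\begin{equation}
\label{jb}
jb\le(j+1-k)r .
\end{equation}
Thus $k\le j+1$, and $j\ge1$ because $P\ne\{N\}$. Also $b\le r$, so the singles have the lowest payoff, and $b<1/n$ by Step 1. If $j$ were even, the singles could pair up and obtain $1/(2k+j)\ge 1/n$ each. So $j$ is odd.

\emph{Step 3.} Suppose that $j=1$, so $k\le2$. The single and a member of a largest union can form a pair and obtain $1/(2k+2)$ each. Since $b\le r$, stability requires
\[
\frac1{2k+2}\le r\le\frac1{kp}.
\]
For $k=1$ this fails, as $p=n-1\ge5$. For $k=2$ it forces $p=3$ and $r=1/6$. Since $n$ is even, $P=(3,2,1)$, $n=6$ and $a_{2,1}=1/2$.

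Suppose that $j\ge3$. Then $P$ is one of $(3,1^3)$, $(5,1^3)$, $(3,2,1^3)$ and $(3,1^5)$. In the first two cases the singles can merge and obtain $1/6>b$ each. In the third, (\ref{jb}) gives $3b\le2r$, so $1=6r+3b\ge12b$, and by merging the singles obtain $1/9>b$ each.

Hence, if $v_6$ has a $\delta$-stable partition, then $a_{2,1}=1/2$. The only candidate for $v_8$ is $(3,1^5)$, with $b<1/8$. But if $a_{2,1}=1/2$, four of its singles can merge and obtain $1/8$ each.
\end{proof}

\bigskip\noindent\textbf{Proof of Proposition \ref{null}.}

\medskip
\begin{proof}
A union that is not null in the quotient game has a member who is not null, so the value is well defined. QGP and SWU are immediate. If $E=v(N)=0$, all payoffs vanish and every partition is stable. Otherwise take a smallest coalition $K$ with $v(K)=E$, and let $P$ consist of $K$ and singletons. Supersets of $K$ have worth $E$, and coalitions disjoint from $K$ have worth $0$. So, as long as $K$ is a union, its members get $E/|K|$ each and the others get $0$.

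A profitable deviation must therefore involve a member of $K$. At its $\gamma$-outcome he gets more than $E/|K|$, and hence so does every non-null union. A non-null union that meets $K$ is either a singleton or a deviating block containing a member of $K$. In both cases each of its non-null members gets more than $E/|K|$. Let $K'$ be the set of all these members. It is obtained from the unions that meet $K$ by deleting null unions and then null players, so $v(K')=E$ and $|K'|\ge|K|$. Then $K'$ receives more than $E$, which is impossible.
\end{proof}

\bigskip

The proof of the main theorem uses two lemmas. The first is a version, for finitely many claims, of the parametric representations of Young (1987) and Moulin (1987).

Let $f$ be a surplus sharing value and $K\subset\mathbb{R}_+$ a finite set with $0\in K$. Consider the problem with one claimant for each element of $K$ and with surplus $t\ge0$. Let $h_d(t)$ be the payoff of the claimant with claim $d\in K$.

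\begin{lemma}
\label{path}
The functions $h_d$ are continuous and nondecreasing, with $h_d(0)=d$ and $h_d\ge h_0$. For every vector $c$ with entries in $K$ and every $t\ge0$,
\begin{equation}
\label{rep}
F_i\Big(c,\sum_j h_{c_j}(t)\Big)=h_{c_i}(t)\qquad\text{for all } i.
\end{equation}
If $f$ satisfies TTB, then the functions $h_d$ are unbounded and
\begin{equation}
\label{two}
h_d(t)\le\max\{d,2h_0(t)\}.
\end{equation}
In that case every problem with claims in $K$ has the form in (\ref{rep}) for some $t$, and the payoffs $x=F(c,E)$ of any problem satisfy
\begin{equation}
\label{twox}
x_i\le\max\{c_i,2x_j\}\qquad\text{for all } i,j.
\end{equation}
\end{lemma}

\begin{proof}
When $t$ increases, some payoff increases, and by SOL none decreases. The increments add up to the increment of $t$, so the functions are continuous. Individual rationality and efficiency give $h_d(0)=d$, and OP gives $h_d\ge h_0$.

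If (\ref{rep}) fails, then by efficiency some $i$ gets more than $h_{c_i}(t)$ and some $j$ gets less than $h_{c_j}(t)$. Equal claims receive equal payoffs, so $c_i\ne c_j$. By anonymity we may take $i$ and $j$ to be the holders of these claims in the problem that defines $h$. This contradicts SOL.

Assume TTB. By (\ref{rep}) with $c=(d,0)$,
\[
h_d(t)\le\max\left\{d,\tfrac23\big(h_d(t)+h_0(t)\big)\right\},
\]
which gives (\ref{two}). The sum of the $h_d$ is unbounded, so $h_0$ is unbounded, and then so is every $h_d$. Thus $\sum_jh_{c_j}(t)$ takes every value $E\ge\sum_jc_j$. Finally, (\ref{twox}) follows from (\ref{two}) and $h_0\le h_{c_j}$, on choosing $K$ to contain all the claims.
\end{proof}

\bigskip

The second lemma is the existence argument.

\begin{lemma}
\label{exist}
Let $(N,v)\in\G$. Let $\varphi_i$ $(i\in N)$ and $\psi_S$ $(\emptyset\neq S\subseteq N)$ be continuous nondecreasing functions on $[0,\infty)$, with every $\varphi_i$ unbounded, and put $\varphi_S=\sum_{i\in S}\varphi_i$. Assume that, for all $S$, $i$ and $t$,
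\begin{equation}
\label{hyp}
\varphi_S(0)\le v(S)\le\psi_S(t)\le\max\{v(S),\varphi_S(t)\},\qquad \psi_{\{i\}}(t)\ge\varphi_i(t).
\end{equation}
Assume also that for every partition $P$ there are numbers $t\ge0$ and $t_C\ge0$ $(C\in P)$ with
\begin{equation}
\label{lev}
\sum_{C\in P}\psi_C(t)=v(N),\quad \varphi_C(t_C)=\psi_C(t),\quad g_i(N,v,P)=\varphi_i(t_C)\ \ (i\in C).
\end{equation}
Then $(N,v)$ has a $\gamma$-stable partition under $g$.
\end{lemma}

\begin{proof}
Since all the functions are nondecreasing,
\begin{equation}
\label{como}
\varphi_S(s)\le\varphi_S(t)\quad\text{implies}\quad\varphi_i(s)\le\varphi_i(t)\ \text{ for all } i\in S,
\end{equation}
and the same holds for sums of the $\psi_C$. In particular, all solutions of the first two equations in (\ref{lev}) give the same payoffs.

\emph{Construction.} For each nonempty $S$ choose $\tau(S)\ge0$ with $\varphi_S(\tau(S))=v(S)$. Let $S_1$ maximize $\tau$ over the nonempty subsets of $N$, let $S_2$ maximize it over those of $N\setminus S_1$, and continue until $N$ is exhausted. Put $\tau_i=\tau(S_l)$ for $i\in S_l$. A nonempty coalition $B$ is still available when the first $S_l$ that meets it is chosen. Hence
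\begin{equation}
\label{top}
\tau_i\ge\tau(B)\qquad\text{for some } i\in B.
\end{equation}

The function $t\mapsto\sum_{i\in N}\varphi_i(\max\{t,\tau_i\})$ is continuous and unbounded. At $t=0$ it equals $\sum_lv(S_l)\le v(N)$. So there is $t^*\ge0$ for which the numbers
\[
x_i=\varphi_i(\max\{t^*,\tau_i\})
\]
add up to $v(N)$. Let $P^*$ consist of the coalitions $S_l$ with $\tau(S_l)>t^*$, and of all other players as singletons.

If $\tau(S_l)>t^*$, then $\varphi_{S_l}(t^*)\le v(S_l)$, and (\ref{hyp}) gives $\psi_{S_l}(t^*)=v(S_l)=x(S_l)$. For any other player $i$ we have $t^*\ge\tau_i\ge\tau(\{i\})$ by (\ref{top}). So $\varphi_i(t^*)\ge v(i)$, and (\ref{hyp}) gives $\psi_{\{i\}}(t^*)=\varphi_i(t^*)=x_i$. Thus
\begin{equation}
\label{star}
\psi_C(t^*)=x(C)\qquad\text{for all } C\in P^*.
\end{equation}
The first two equations in (\ref{lev}) therefore hold for $P^*$ with $t=t^*$ and $t_C=\max\{t^*,\tau_i\}$, $i\in C$. Hence $g(N,v,P^*)=x$.

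\emph{Stability.} Suppose that $T$ gains at the $\gamma$-outcome $P'$ of a deviation $(T,Q)$ from $P^*$. Let $y=g(N,v,P')$, and let $t$ and $t_C$ satisfy (\ref{lev}) for $P'$.

Take $B\in Q$, and choose $i\in B$ as in (\ref{top}). Then
\[
\varphi_i(t_B)=y_i>x_i\ge\varphi_i(\tau(B)).
\]
So $t_B>\tau(B)$ and
\[
\psi_B(t)=\varphi_B(t_B)>\varphi_B(\tau(B))=v(B).
\]
By (\ref{hyp}), $\varphi_B(t_B)=\psi_B(t)\le\varphi_B(t)$. By (\ref{como}), $\varphi_j(t)\ge y_j>x_j$ for every $j\in B$. Since $B$ was arbitrary,
\begin{equation}
\label{up}
t>\max\{t^*,\tau_j\}\qquad\text{for all } j\in T.
\end{equation}

Now consider the unions of $P'$ outside $T$. If $C$ is a union of $P^*$ that does not meet $T$, then $y(C)=\psi_C(t)\ge\psi_C(t^*)=x(C)$ by (\ref{up}) and (\ref{star}). Any other such union is a singleton $\{i\}$, where $i$ shared a union of $P^*$ with some $j\in T$. Then $\tau_i=\tau_j$, and (\ref{hyp}) and (\ref{up}) give $y_i=\psi_{\{i\}}(t)\ge\varphi_i(t)\ge x_i$.

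So $y(N\setminus T)\ge x(N\setminus T)$ and $y(T)>x(T)$. This contradicts $y(N)=v(N)=x(N)$.
\end{proof}

\bigskip\noindent\textbf{Proof of Theorem \ref{main}.}

\medskip
\begin{proof}
(i)$\Rightarrow$(ii). Given $(N,v)$, apply Lemma \ref{path} with $K=\{v(S):S\subseteq N\}$, and put $\varphi_i=h_{v(i)}$ and $\psi_S=h_{v(S)}$. Superadditivity gives $\varphi_S(0)\le v(S)$. Also $v(S)\le\psi_S(t)$ and $\psi_{\{i\}}=\varphi_i$. If $|S|\ge2$, then $2h_0\le\varphi_S$, so (\ref{two}) gives $\psi_S\le\max\{v(S),\varphi_S\}$. Thus (\ref{hyp}) holds. Applying (\ref{rep}) to the quotient game and then to each union gives (\ref{lev}) for $g=f^U$. Lemma \ref{exist} yields a $\gamma$-stable partition.

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate.

(iv)$\Rightarrow$(i). Suppose that TTB fails. Then some problem with claims $(d,0)$ has payoffs $(Y_0,z_0)$ with $Y_0>\max\{d,2z_0\}$. Choose $E$ such that
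\[
\max\{d,2z_0\}<E/2<Y_0 .
\]
Consider the four-player game in which coalitions of sizes $1,2,3,4$ have worths $0,d,d,E$. It belongs to $\G$ because $2d<E$. Put
\[
(Y,z,z)=F((d,0,0),E),\qquad (Y',z')=F((d,0),E).
\]
If $z\ge E/4$, then $z>z_0$, and SOL gives $Y\ge Y_0>E/2$, contrary to efficiency. Hence $z<E/4<Y/2$. Also $z'\ge z$, since $z>z'$ would give $Y\ge Y'$ and then $Y+2z>Y'+z'$. Therefore $Y'=E-z'\le Y+z<3Y/2$. In summary,
\[
z<\frac E4<\frac Y2\qquad\text{and}\qquad\frac{Y'}3<\frac Y2 .
\]

Let $g$ be any extension of $f$. By QGP and SWU, the members of the pair in $(2,1^2)$ get $Y/2$ each and the singles get $z$. The members of the triple in $(3,1)$ get $Y'/3$ each. In $(4)$, $(2,2)$ and $(1^4)$ everyone gets $E/4$.

From each partition other than $(2,1^2)$, two players gain by forming a pair with $\gamma$-outcome $(2,1^2)$. In $(4)$ and $(1^4)$ take any two players, in $(3,1)$ take two members of the triple, and in $(2,2)$ take one player from each pair. From $(2,1^2)$, the singles gain by merging. So no partition is $\gamma$-stable.
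\end{proof}

\bigskip\noindent\textbf{Proof of Theorem \ref{eiu}.}

\medskip
\begin{proof}
The value $UG1^U$ is an extension of $UG$ and satisfies EIU. It guarantees $\gamma$-stability by Lemma \ref{exist}, with $\varphi_i(t)=t$ and $\psi_S(t)=\max\{v(S),t\}$.

Conversely, let $g$ be an extension of a surplus sharing value $f$ that satisfies EIU and guarantees $\gamma$-stability. It suffices to prove that $f=UG$. By Theorem \ref{main}, $f$ satisfies TTB. In Lemma \ref{path} we always have $h_d\ge\max\{d,h_0\}$, and if equality always holds then $f=UG$. So suppose that, for some $K$, $d$ and $t$, the numbers $Y=h_d(t)$ and $z=h_0(t)$ satisfy $Y>\max\{d,z\}$.

Put $E=Y+2z$. By (\ref{two}) we have $Y\le2z$, so $z<E/3<Y\le E/2$. Choose $\varepsilon>0$ and then $\rho$ with
\[
\varepsilon\le Y-d,\qquad 2z+\varepsilon\le 2E/3,\qquad \max\{E/3,Y-\varepsilon\}<\rho<Y .
\]
Define a three-player game by
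\begin{gather*}
v(1)=v(13)=d,\qquad v(2)=v(3)=0,\\
v(12)=2\rho,\qquad v(23)=2z+\varepsilon,\qquad v(123)=E .
\end{gather*}
It belongs to $\G$, because $d\le2\rho\le E$ and $d+2z+\varepsilon\le E$.

By (\ref{rep}), the payoffs at $P^3$ are $(Y,z,z)$. When there are two unions, (\ref{twox}) shows that each receives at most the larger of its worth and $2E/3$. It also receives at least its worth. By EIU, the payoff per member is therefore $\rho$ in $\{1,2\}$, at most $E/3$ in $\{1,3\}$, between $z+\varepsilon/2$ and $E/3$ in $\{2,3\}$, and $E/3$ in $\{1,2,3\}$.

If player 1 is not alone, he gains by leaving, since the $\gamma$-outcome is $P^3$. From $P^3$, players 2 and 3 gain by merging. At $\{\{1\},\{2,3\}\}$, player 1 gets at most $Y-\varepsilon$ and player 2 at most $E/3$, so both gain by forming $\{1,2\}$. No partition is $\gamma$-stable, a contradiction.
\end{proof}

\bigskip\noindent\textbf{Proof of Theorem \ref{others}.}

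\medskip
\begin{proof}
Let $g$ be an extension of a surplus sharing value that guarantees $\gamma$-stability. By Theorem \ref{main} and Lemma \ref{path}, (\ref{twox}) holds. In a problem with surplus $\sigma$, claimant $j$ gets at most $c_j+\sigma$. Hence
\begin{equation}
\label{abs}
\text{if $c_i\ge2(c_j+\sigma)$ for all $i\ne j$, then $j$ receives the whole surplus.}
\end{equation}

\emph{DMIVIU and BCPA.} Consider the game in $\G$ given by
\begin{gather*}
v(1)=0,\qquad v(2)=v(3)=v(13)=8,\\
v(12)=12,\qquad v(23)=19,\qquad v(123)=20 .
\end{gather*}
We use (\ref{abs}), anonymity and individual rationality. The payoffs at $P^3$ are $(4,8,8)$. In the subgames on $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, with singleton unions, they are $(4,8)$, $(0,8)$ and $(9.5,9.5)$. As unions in the full game, these three pairs receive $12$, $10$ and $19$. Each of the two properties now determines the remaining payoffs:
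\begin{center}
\begin{tabular}{c|cc}
Partition & DMIVIU & BCPA\\ \hline
$\{1,2\},\{3\}$ & $(2,\,10,\,8)$ & $(1.25,\,10.75,\,8)$\\
$\{1,3\},\{2\}$ & $(1,\,10,\,9)$ & $(2.25,\,10,\,7.75)$\\
$\{2,3\},\{1\}$ & $(1,\,9.5,\,9.5)$ & $(1,\,9.5,\,9.5)$\\
$\{1,2,3\}$ & $(4/3,\,28/3,\,28/3)$ & $(4/3,\,28/3,\,28/3)$
\end{tabular}
\end{center}
In both cases, player 1 gains by leaving whenever he is not alone. From $P^3$, players 2 and 3 gain by merging. From $\{\{1\},\{2,3\}\}$, players 1 and 2 gain by forming a pair. So $g$ satisfies neither property.

\emph{BCU.} We use the following theorem of Myerson (1980). Let $(C,w)$ be any TU-game, and let vectors $x^S\in\mathbb{R}^S$, $\emptyset\ne S\subseteq C$, satisfy $x^S(S)=w(S)$ and $x^S_i-x^{S\setminus j}_i=x^S_j-x^{S\setminus i}_j$ for all distinct $i,j\in S$. Then $x^C=Sh(C,w)$.

The idea is to reproduce the value of Aumann and Dr\`eze (1974), which is known not to guarantee stability (see Tuti\'c, 2010). Let $A=\{1,2,3,4\}$, and let $(A,u)\in\G$ be given by
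\begin{gather*}
u(12)=u(13)=u(23)=6,\qquad u(14)=u(124)=u(134)=10,\\
u(123)=u(234)=u(A)=18,
\end{gather*}
with all other worths zero. In its two-player subgames the Shapley value divides the worth equally. In the larger subgames it is as follows:
\begin{center}
\begin{tabular}{ccccc}
$123$ & $234$ & $124$ & $134$ & $1234$\\ \hline
$(6,6,6)$ & $(7,7,4)$ & $(6,1,3)$ & $(6,1,3)$ & $(4.5,\,5.5,\,5.5,\,2.5)$
\end{tabular}
\end{center}
Suppose that each block of a partition of $A$ is paid in this way. If $\{2,3,4\}$ is a block, then $\{1,4\}$ gains by forming. If $\{1,4\}$ is a block, then $\{1,2,3\}$ gains. In every other partition, $\{2,3,4\}$ gains.

Now let $N=A\cup\{5,6\}$, with $c_i=120$ for $i\in A$, $c_5=0$ and $c_6=40$. Define
\[
v(S)=c(S)+u(S\cap A)\quad(S\ne N),\qquad v(N)=c(N)+20 .
\]
This game belongs to $\G$. For $P\ne\{N\}$, the surplus of the quotient game lies between $2$ and $20$. By (\ref{abs}), the whole surplus goes to $\{5\}$ or $\{5,6\}$ if one of these is a union. Otherwise it goes to $\{6\}$ if that is a union.

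Suppose that $g$ satisfies BCU, and let $P$ be $\gamma$-stable. For $C\in P$ and $\emptyset\ne S\subseteq C$, replace $C$ by $S$ and singletons. Let $w_C(S)$ be the resulting total payoff of $S$, minus $c(S)$. By BCU and Myerson's theorem,
\begin{equation}
\label{sh}
g_i(N,v,P)=c_i+Sh_i(C,w_C)\qquad(i\in C).
\end{equation}

Assume first that the union of player 5 is $\{5\}$ or $\{5,6\}$. It receives the whole surplus however the other players are organized. So $w_C(S)=u(S\cap A)$ for every other union $C$, and each $i\in C\cap A$ receives $c_i+Sh_i(C\cap A,u)$. The same formula holds after any deviation by members of $A$. One of the three deviations found above is therefore profitable, a contradiction.

So the union $C$ of player 5 contains some $i\in A$. We need the following observation. Let $l\in D\in P$, and suppose that $l$ receives the whole surplus $\sigma$ when $D$ is dissolved. Then $w_D(l)=\sigma$, and $0\le w_D\le\sigma$ by individual rationality and efficiency. Since $l$ does not gain by leaving, (\ref{sh}) gives $Sh_l(D,w_D)\ge\sigma$. The Shapley value is an average of marginal contributions with positive weights, and each of these is at most $\sigma$. Hence $w_D(S)=\sigma$ whenever $l\in S$. Taking $S=D$, we see that $D$ receives the whole surplus at $P$.

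The observation applies to player 5 and $C$. If $6\in C$, it gives $w_C(\{5,i\})\ge2$. But in the partition that defines this number, $\{6\}$ receives the whole surplus, so $w_C(\{5,i\})=0$. If $6\notin C$, the observation also applies to player 6 and his union. Then two different unions each receive the whole surplus at $P$, which is positive. Both cases are impossible, so $g$ violates BCU.
\end{proof}

\section*{References}

\noindent Abe T (2022). Stable coalition structures: characterizations and applications of Hart and Kurz's four stability concepts. Communications in Economics and Mathematical Sciences 1, 38-66.\newline
\noindent Alcalde-Unzu J, Gallo O, Inarra E, Moreno-Ternero JD (2024). Solidarity to achieve stability. European Journal of Operational Research 315, 368-377.\newline
\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688.\newline
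\noindent Aumann RJ, Dr\`eze JH (1974). Cooperative games with coalition structures. International Journal of Game Theory 3, 217-237.\newline
\noindent Banerjee S, Konishi H, S\"onmez T (2001). Core in a simple coalition formation game. Social Choice and Welfare 18, 135-153.\newline
\noindent Casajus A (2009). Outside options, component efficiency, and stability. Games and Economic Behavior 65, 49-61.\newline
\noindent Chun Y (1999). Equivalence of axioms for bankruptcy problems. International Journal of Game Theory 28, 511-520.\newline
\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spectrum 13, 15-30.\newline
\noindent Farrell J, Scotchmer S (1988). Partnerships. Quarterly Journal of Economics 103, 279-297.\newline
\noindent Gallo O, Inarra E (2018). Rationing rules and stable coalition structures. Theoretical Economics 13, 933-950.\newline
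\noindent Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2024). New results on egalitarian values for games with a priori unions. arXiv:2401.17338.\newline
\noindent Hart S, Kurz M (1983). Endogenous formation of coalitions. Econometrica 51, 1047-1064.\newline
\noindent Hart S, Kurz M (1984). Stable coalition structures. In: Coalitions and Collective Action (MJ Holler, ed.), Physica-Verlag, 235-258.\newline
\noindent Moulin H (1987). Equal or proportional division of a surplus, and other methods. International Journal of Game Theory 16, 161-186.\newline
\noindent Moulin H (2002). Axiomatic cost and surplus sharing. In: Handbook of Social Choice and Welfare, Volume 1 (KJ Arrow, AK Sen, K Suzumura, eds.), Elsevier, 289-357.\newline
\noindent Myerson RB (1980). Conference structures and fair allocation rules. International Journal of Game Theory 9, 169-182.\newline
\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.\newline
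\noindent Pycia M (2012). Stability and preference alignment in matching and coalition formation. Econometrica 80, 323-362.\newline
\noindent Shapley LS (1953). A value for n-person games. In: Contributions to the Theory of Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307-317.\newline
\noindent Tuti\'c A (2010). The Aumann-Dr\`eze value, the Wiese value, and stability: a note. International Game Theory Review 12, 189-195.\newline
\noindent V\'azquez-Brage M, van den Nouweland A, Garc\'{\i}a-Jurado I (1997). Owen's coalitional value and aircraft landing fees. Mathematical Social Sciences 34, 273-286.\newline
\noindent Young HP (1987). On dividing an amount according to individual claims or liabilities. Mathematics of Operations Research 12, 398-414.

\end{document}
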